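# When Is Trend Filtering the Best Convex Estimator of a Spline?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guntuboyina, Lieu, Chatterjee and Sen proved that trend filtering of order $r$ estimates a discrete spline with $k$ knots at the rate $(k/n)\log(n/k)$, provided the pieces across which the knots change sign are long. We ask whether another convex penalty can do better on these signals. The answer changes between piecewise linear and piecewise quadratic splines. For $r\le2$ none can: trend filtering is asymptotically minimax, including the constant, among all estimators that are 1-Lipschitz functions of the data. For $r\ge3$ we construct a multiscale $\ell_1$ penalty that attains $(k/n)\log\log(n/k)$. For $k>r$ this is the minimax rate among all estimators, and no tuning of trend filtering reaches it.

**Keywords:** convex regularization, discrete splines, iterated logarithm, nonexpansive estimators, subdifferential, trend filtering.

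## 1. Introduction

Consider the Gaussian sequence model
$$Y=\theta^*+\sigma Z,\qquad Z\sim N_n(0,I_n),$$
with risk $R(\hat\theta,\theta^*)=n^{-1}\mathbb E\|\hat\theta-\theta^*\|^2$. Fix an integer $r\ge1$ and let $D$ be the $(n-r)\times n$ matrix of $r$th order forward differences. The trend filtering estimator [10, 12, 16, 18] is
$$\hat\theta_\lambda=\arg\min_\theta\Big\{\tfrac12\|Y-\theta\|^2+\sigma\lambda\|D\theta\|_1\Big\}.\tag{1}$$

The *knots* of $\theta$ are the indices $t_1<t_2<\cdots$ at which $(D\theta)_t\neq0$, and the *sign* of a knot is the sign of that entry. Cutting $\{1,\dots,n\}$ after each coordinate $t_i+r-1$ gives the polynomial *pieces* of $\theta$. Put $m=n/(k+1)$ and fix $c\in(0,1/2]$. Let $\Theta=\Theta_r(k,c)$ consist of all $\theta$ with at most $k$ knots for which the following pieces have length at least $cm$: the first, the last, and every piece between two knots of opposite sign. This is the minimum length condition of Guntuboyina, Lieu, Chatterjee and Sen [9]. Knots of equal sign may be arbitrarily close.

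For a signal in $\Theta$ with $k$ knots, the ideally tuned constrained form of (1) has risk at most a constant times
$$\frac{\sigma^2k}{n}\log(em),\tag{2}$$
by [9, Corollary 2.3]. An example with $r=1$ shows that this estimator really incurs the logarithm [9, Lemma 2.4]. Related upper bounds are in [5, 11] for $r=1$ and in [13] for $r\le4$. On the other hand, combinatorial least squares attains $(\sigma^2k/n)\log\log m$ for splines whose knots all have the same sign [7, 15].

Is the logarithm in (2) a defect of the penalty $\|D\theta\|_1$, or must every convex method pay it? To make this precise, let $\mathcal N$ be the class of *nonexpansive* maps $T:\mathbb R^n\to\mathbb R^n$, those with $\|T(y)-T(y')\|\le\|y-y'\|$. The map may depend on $n,k,c$ and $\sigma$. This class contains all least squares estimators with a fixed convex penalty or constraint, together with their averages and compositions. Define
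$$R_{\mathcal N}=\inf_{T\in\mathcal N}\ \sup_{\theta^*\in\Theta}R(T(Y),\theta^*).$$

We determine the order of $R_{\mathcal N}$ for every $r$ and $k>r$. As $m\to\infty$, uniformly in $k$,
$$R_{\mathcal N}\asymp\frac{\sigma^2k}{n}\times\begin{cases}\log m,&r\le2,\\ \log\log m,&r\ge3.\end{cases}\tag{3}$$
For $r\le2$, trend filtering attains $(1+o(1))R_{\mathcal N}$. For $r\ge3$, it misses $R_{\mathcal N}$ by a factor of order at least $\log m/\log\log m$, even when $\lambda$ is chosen by an oracle that sees both $Y$ and $\theta^*$. The rate in (3) is then attained by an explicit generalized lasso, and no estimator of any kind has a better rate.

Section 2 states the results, Section 3 explains the arguments, and Section 4 discusses their scope. Full proofs are in the appendices.

## 2. Main Results

Throughout, $k\ge1$ and $m\ge m_0$, where $m_0$ depends only on $r$ and $c$. The letter $C$ denotes positive constants depending only on $r$, $c$ and, in upper bounds, the tuning constant $\Gamma$. We write $w$ for the largest power of two not exceeding $cm/32$, and $\mathcal D=\{1,2,4,\dots,w\}$.

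### 2.1. Results for orders three and higher

Fix a smooth even function $\kappa:\mathbb R\to[0,1]$ that is nonincreasing on $[0,\infty)$, vanishes outside $[-2,2]$, and satisfies
$$\kappa(y)\ge1-y^2\ \text{ for all }y,\qquad \kappa(y)=1-y^2\ \text{ for }|y|\le\tfrac12.\tag{4}$$
One example is a mollified positive part function evaluated at $1-y^2$. For $\mu\in\mathbb R^{n-r}$ define
$$\mu^d(t)=\sum_x\kappa\Big(\frac{t-x}{d}\Big)\mu_x,\qquad P(\mu)=\sum_{d\in\mathcal D}d^{\,r-1/2}\sum_{t\in\mathbb Z}\big|\mu^d(t+1)-\mu^d(t)\big|.$$
Thus $P$ is a weighted sum of the total variations of smoothed copies of $\mu$. With $\gamma=\Gamma\sqrt{\log\log m}$, the *multiscale trend filtering* estimator is
$$\tilde\theta=\arg\min_\theta\Big\{\tfrac12\|Y-\theta\|^2+\sigma\gamma\big(m^{r-1/2}\|D\theta\|_1+P(D\theta)\big)\Big\}.\tag{5}$$
The penalty is the $\ell_1$ norm of a linear image of $\theta$ with $O(n\log m)$ entries. In particular, $\tilde\theta$ is nonexpansive.

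**Theorem 2.1.** *Let $r\ge3$. There is a constant $\Gamma_r$, depending only on $r$, such that for $\Gamma\ge\Gamma_r$ and every $\theta^*\in\mathbb R^n$,*
$$R(\tilde\theta,\theta^*)\le\inf_{\theta\in\Theta}\frac1n\|\theta-\theta^*\|^2+C\,\frac{\sigma^2k}{n}\log\log m.$$

This rate cannot be improved, and it is out of reach for (1).

**Proposition 2.2.** *Let $r\ge1$ and $k>r$. Then, with the first infimum taken over all estimators,*
$$\inf_{\hat\theta}\sup_{\theta^*\in\Theta}R(\hat\theta,\theta^*)\ge\frac{\sigma^2k}{Cn}\log\log m,\tag{6}$$
$$\sup_{\theta^*\in\Theta}\ \frac1n\,\mathbb E\inf_{\lambda\ge0}\|\hat\theta_\lambda-\theta^*\|^2\ge\frac{\sigma^2k}{Cn}\log m.\tag{7}$$

Inequality (7) covers every data-dependent choice of $\lambda$. It also covers the constrained estimator, whose solutions lie on the same path. The signal that proves it is a sample of an ordinary spline with evenly spread knots lying between design points.

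**Remark 2.1 (Comparison to existing results).** To our knowledge, all earlier bounds for convex estimators on $\Theta$ are at least of order (2). This includes the bounds for trend filtering [9, 13] and, when the knots have a common sign, those for shape constrained least squares [2]. The iterated logarithm was obtained in [7, 15] by optimizing over knot locations, and the proof of (6) follows the multiscale construction of those papers. The term $P$ resembles a translation-invariant wavelet penalty, in the spirit of [4]. The property we exploit is that its kernel is exactly quadratic at the peak.

### 2.2. Results for orders one and two

For an integer $x\ge1$ let
$$e_x(j)=\binom{x-j+r-1}{r-1}\mathbf 1\{1\le j\le x\}.$$
Let $K_N\subset\mathbb R^N$ be the convex cone generated by $e_1,\dots,e_N$. Its statistical dimension is $\rho_r(N)=\mathbb E\|\Pi_{K_N}Z\|^2$, where $\Pi$ denotes projection and $Z$ is standard Gaussian in $\mathbb R^N$. Lemma A.3 gives $\rho_r(w)\asymp\log m$ and $2\rho_1(w)=\log m+O(1)$.

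**Theorem 2.3.** *Let $r\in\{1,2\}$ and $\lambda=\Gamma m^{r-1/2}$, with any fixed $\Gamma>0$. Then*
$$2\rho_r(w)-C(\log m)^{3/4}\ \le\ \frac{n}{\sigma^2k}R_{\mathcal N}\ \le\ \frac{n}{\sigma^2k}\sup_{\theta^*\in\Theta}R(\hat\theta_\lambda,\theta^*)\ \le\ 2\rho_r(w)+C(\log m)^{1/2}.$$

The three results together prove (3) and answer our question.

**Corollary 2.4.** *Let $k>r$. The ratio $\inf_\lambda\sup_{\theta^*\in\Theta}R(\hat\theta_\lambda,\theta^*)/R_{\mathcal N}$ is at most $1+C(\log m)^{-1/4}$ if $r\le2$. It is at least $\log m/(C\log\log m)$ if $r\ge3$.*

**Remark 2.2 (Comparison to existing results).** The lower bound in Theorem 2.3 uses only monotone signals when $r=1$ and only convex signals when $r=2$. Nonconvex estimators attain the iterated logarithm on such signals [7, 15], so the loss is due to the restriction to $\mathcal N$.

Barriers for whole classes of convex penalties are known in linear regression with random designs and proportional dimensions [3, 17]. Optimality of the $\ell_1$ and nuclear norms has been proved for criteria based on the restricted isometry property [19]. Those results do not cover splines. For $r=2$, the upper bound in Theorem 2.3 also removes the term $(k+1)^4/n$ from the bound for the penalized estimator in [9], and the extra factor $\log n$ from [13].

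## 3. Proof Ideas

Both upper bounds construct a subgradient of the penalty that is close to the noise, as in [9, 14]. For trend filtering a subgradient is $D^\top u$, where $u$ touches the ceiling $\lambda$ at each positive knot and stays below it elsewhere. If $D^\top u$ is to resemble noise, then $u$ must fluctuate by about $y^{r-1/2}$ at distance $y$ from a knot. Next to a cluster of knots, keeping $u$ below the ceiling therefore requires a correction at each of $\log m$ scales.

The term $P$ changes the ceiling. If a cluster of equal-sign knots is isolated and narrow at scale $d$, its smoothed copy is unimodal. The subgradient of that scale's total variation is then a bump which equals a parabola on the cluster and lies above the parabola elsewhere. Summed over $d$, the bumps leave a gap of order $\gamma y^{r-1/2}$ above a single parabola. By the law of the iterated logarithm, the noise fits into this gap.

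The parabola is cheap precisely when $r\ge3$: it is annihilated by $r$th differences, and its curvature $\sum_dd^{\,r-5/2}$ is dominated by the largest scale. Only $O(k)$ combinations of scale and location remain to be paid for.

For the lower bound with $r\le2$, observe that the leading part of the error of trend filtering is a nonnegative combination of *moves*, each of which displaces one knot. Nonexpansiveness prevents the residual of an estimator from favoring both a move and its reverse. We put a prior on the knots under which each move and its reverse carry equal weight. This forces every $T\in\mathcal N$ to incur the same leading error.

## 4. Discussion

### 4.1. Size of the knots

The class $\Theta$ is a cone, and our lower bounds use knots that are large relative to $\sigma$, as does the low noise example in [9]. They are worst-case statements. We do not claim that $\tilde\theta$ improves on trend filtering at each signal, or at a particular sample size.

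### 4.2. Tuning parameters

The estimator (5) is tuned using $\sigma$, $k$ and $c$. It uses no other information about the locations, signs or sizes of the knots. Selecting a penalty from the data generally destroys nonexpansiveness, so Theorem 2.3 does not cover selection among arbitrary convex penalties. The best constant in Theorem 2.1, and the order of $R_{\mathcal N}$ when $r\ge3$ and $k\le r$, are not determined here.

## Appendix A. Preliminaries

By scaling we take $\sigma=1$. A sequence $u$ on $\mathbb Z$ that vanishes outside $\{1,\dots,n-r\}$ is identified with a vector in $\mathbb R^{n-r}$. Then
$$D^\top u=(-1)^r\nabla^ru,\qquad\text{where }(\nabla u)_j=u_j-u_{j-1}.$$
Let $h_t(j)=\binom{j-t-1}{r-1}\mathbf 1\{j\ge t+r\}$, so that $Dh_t$ is the $t$th unit vector. For a vector $z$, let $M(z)$ be the largest absolute value of a sum of consecutive entries. Doob's inequality gives $\mathbb EM(Z)^2\le16N$ in dimension $N$.

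The first lemma is the oracle form of a bound in [14].

**Lemma A.1.** *If $g$ is finite and convex and $\hat\theta$ minimizes $\frac12\|Y-\theta\|^2+g(\theta)$, then for every $\theta$,*
$$\|\hat\theta-\theta^*\|^2\le\|\theta-\theta^*\|^2+\operatorname{dist}^2(Z,\partial g(\theta)).$$

*Proof.* For $v\in\partial g(\theta)$, monotonicity of $\partial g$ gives $\langle Y-\hat\theta-v,\hat\theta-\theta\rangle\ge0$. Hence
$$\|\hat\theta-\theta^*\|^2-\|\theta-\theta^*\|^2\le2\langle Z-v,\hat\theta-\theta\rangle-\|\hat\theta-\theta\|^2\le\|Z-v\|^2.\qquad\square$$

The next device is used similarly in [6, 9].

**Lemma A.2.** *If $F\ge0$ is 1-Lipschitz and $\mathbb P\{F(Z)\le b\}\ge p$, then $\mathbb EF(Z)^2\le(b+\sqrt{2\log(1/p)}+1)^2$.*

*Proof.* Gaussian concentration gives $\mathbb EF\le b+\sqrt{2\log(1/p)}$, and the Poincaré inequality gives $\operatorname{Var}F\le1$. $\square$

**Lemma A.3.** *(a) For $x\le x'$, we have $0\le\langle e_x,e_{x'}\rangle\le C\sqrt{x/x'}\,\|e_x\|\|e_{x'}\|$. Moreover,*
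$$C^{-1}\log(eN)\le\rho_r(N)\le\rho_1(N)=\tfrac12\sum_{j\le N}j^{-1}.$$

*(b) Let $r\le2$ and $\phi=\Pi_{K_N}z$. Then $\phi$ is nonnegative and nonincreasing, and*
$$\|\phi\|_1\le M(z),\qquad\phi_1\le2\max_x|z_1+\dots+z_x|/x.$$
*In particular, $\mathbb E\phi_1^2\le16$ when $z$ is standard Gaussian.*

*Proof.* (a) The first claim follows from $0\le e_x\le x^{r-1}$ and $\|e_x\|\ge x^{r-1/2}/C$. Every element of $K_N$ is nonnegative and nonincreasing, so $\rho_r\le\rho_1$. The formula for $\rho_1$ is in [1, Appendix D].

For the lower bound, normalize the $e_x$ with $x$ a power of two, and call them $\bar e_x$. Their Gram matrix has bounded row sums. Put $f=\sum_x\langle Z,\bar e_x\rangle_+\bar e_x\in K_N$. For a small constant $\epsilon>0$,
$$\|\Pi_{K_N}Z\|^2\ge2\epsilon\langle Z,f\rangle-\epsilon^2\|f\|^2\ge\epsilon\sum_x\langle Z,\bar e_x\rangle_+^2.$$
Now take expectations.

(b) Write $\phi=\sum_x\beta_xe_x$. The numbers $G_x=\langle\phi-z,e_x\rangle$ are nonnegative and vanish when $\beta_x>0$. Put $G_0=0$. The sum $\sum_{j\le x}(\phi_j-z_j)$ equals $G_x$ if $r=1$, and equals $G_x-G_{x-1}$ if $r=2$. So it is nonpositive whenever $\beta_x>0$.

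The largest such $x$ gives the bound on $\|\phi\|_1$. For the smallest such $x$, the vector $\phi$ is affine and nonnegative on $\{1,\dots,x\}$, so $x\phi_1/2\le\sum_{j\le x}z_j$. The last claim is Doob's inequality for the reverse martingale of averages. $\square$

**Segments.** Given $\theta\in\Theta$, subdivide each piece longer than $w$ into intervals with lengths in $[w/2,w]$. This partitions $\{1,\dots,n\}$ into at most $Ck$ *segments*, each of length at most $w$.

The cut after coordinate $p$ is *straddled* by the rows $p-r+1,\dots,p$ of $D$. If the cut separates two pieces, its *type* is the sign of the knot $p-r+1$. All other cuts, including $p=0$ and $p=n$, have type $0$. Every knot straddles a cut. By the definition of $\Theta$, a segment whose two cuts have different types has length at least $w/2$.

## Appendix B. Proofs of the Main Results

### B.1. Proof of Theorem 2.1

Fix $\theta\in\Theta$ with knot set $S$, and put
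$$\ell_t=4^{-r}\min\{\operatorname{dist}(t,S),w\}^{r-1/2}.$$
We use two lemmas, both proved in Appendix C.

**Lemma B.1.** *Let $r\ge3$. There are sequences $\omega$, $G$ and $W$ with the following properties.*

1. *$\omega$ and $W$ vanish outside $\{1,\dots,n-r\}$, and $W\in\partial P(D\theta)$.*
2. *$|\omega|\le1$, and $\omega_t=\operatorname{sgn}(D\theta)_t$ for $t\in S$.*
3. *$G=0$ on $S$, and $\ell\le G\le m^{r-1/2}$ everywhere.*
4. *The sequence $H=\omega\,(m^{r-1/2}-G)+W$ satisfies $\|\nabla^rH\|^2\le Ck$.*

**Lemma B.2.** *If $\Gamma\ge\Gamma_r$, then*
$$\mathbb E\min\big\{\|Z-D^\top U\|^2:\ U\in\mathbb R^{n-r},\ |U_t|\le\gamma\ell_t\text{ for all }t\big\}\le Ck.$$

Let $U$ attain this minimum, and set $u=\gamma\omega(m^{r-1/2}-G)+U$. Then
$$|u|\le\gamma(m^{r-1/2}-G)+\gamma\ell\le\gamma m^{r-1/2},$$
and $u=\gamma m^{r-1/2}\operatorname{sgn}(D\theta)$ on $S$. Therefore
$$v=D^\top(u+\gamma W)=D^\top U+\gamma D^\top H$$
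is a subgradient at $\theta$ of the penalty in (5). The two lemmas give $\mathbb E\|Z-v\|^2\le Ck(1+\gamma^2)$. Lemma A.1 completes the proof. $\square$

### B.2. Proof of Proposition 2.2

Let $q=\lfloor k/(r+1)\rfloor\ge k/C$ and $p_l=\lfloor lm\rfloor$ for $1\le l\le q$. Put
$$\theta^A_j=A\sum_{l=1}^q(j-p_l-\tfrac12)^{r-1}\mathbf 1\{j>p_l\}.$$
The $r$th differences of a truncated power are values of a B-spline. So $D\theta^A$ is supported on the rows straddling the $p_l$, and is at least $A/C$ on each of them.

For $1\le x\le w$ define $f_{l,x}(j)=(-1)^re_x(j-p_l)$. The vector $Df_{l,x}$ equals $1$ at $p_l+x$, and is otherwise supported on the rows straddling $p_l$. Its entries sum to zero, because $f_{l,x}$ vanishes on the first and last $r$ coordinates. Vectors with different $l$ have disjoint supports.

*Proof of (7).* Take $\theta^*=\theta^A\in\Theta$. Let $\phi$ be the projection of $Z$ onto the cone generated by all the $f_{l,x}$, so that $\mathbb E\|\phi\|^2=q\rho_r(w)$.

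For any $\lambda$, put $\alpha=\hat\theta_\lambda-\theta^*$. Optimality gives $Z-\alpha=D^\top u$ with $u\in\lambda\,\partial\|\cdot\|_1(D\hat\theta_\lambda)$. Suppose $\|\alpha\|<A/C'$, with $C'$ large. Then $D\hat\theta_\lambda$ is positive on all the straddling rows, so $u=\lambda$ there. Hence
$$\langle Z-\alpha,f_{l,x}\rangle=\langle u-\lambda\mathbf 1,Df_{l,x}\rangle=u_{p_l+x}-\lambda\le0.$$
It follows that $\|\phi\|^2=\langle Z,\phi\rangle\le\langle\alpha,\phi\rangle$. We conclude that $\inf_\lambda\|\hat\theta_\lambda-\theta^*\|\ge\min\{A/C',\|\phi\|\}$. Let $A\to\infty$ and apply Lemma A.3(a).

*Proof of (6).* By Lemma A.3(a), there is an integer $B$, depending only on $r$, such that $e_B,e_{B^2},\dots$ have pairwise correlations in $[0,1/2]$. Put $L=\lfloor\log_Bw\rfloor\ge16$ and $\delta^2=\frac14\log L$.

Independently for each $l$, add to $\theta^A$ one of the $L$ vectors $\delta f_{l,B^j}/\|f_{l,B^j}\|$, $1\le j\le L$, chosen uniformly. For large $A$, every resulting signal has $q(r+1)\le k$ knots, all positive, and lies in $\Theta$.

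Within one block the squared distances lie in $[\delta^2,2\delta^2]$, so the Kullback–Leibler divergences are at most $\delta^2$. By Fano's inequality, any test errs with probability at least $1/2$. The Bayes squared error in each block is thus at least $\delta^2/8$. The blocks are independent, and summing over them proves (6). $\square$

### B.3. Proof of the upper bound in Theorem 2.3

Fix $\theta^*\in\Theta$. We consider sequences $u$ with $|u|\le\lambda$ that equal $s\lambda$ on all rows straddling a cut of type $s$. These prescriptions are consistent, since cuts fewer than $r$ apart have the same type. Each such $D^\top u$ is a subgradient of $\lambda\|D\cdot\|_1$ at $\theta^*$, and the free entries of $u$ in different segments can be chosen separately. By Lemma A.1,
$$nR(\hat\theta_\lambda,\theta^*)\le\sum_I\mathbb EF_I^2,$$
where $F_I$ is the distance from $Z_I$ to the set of attainable vectors $(D^\top u)_I$.

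Relabel a segment $I$ as $\{1,\dots,N\}$ and write $z=Z_I$. Let $s_L,s_R$ be the types of its two cuts, and let $\nu_I=|s_L|+|s_R|$. If $N<2r$, then $s_L=s_R$, and a constant $u$ gives $\mathbb EF_I^2\le2r$. Assume now that $N\ge2r$.

For $\zeta\in\mathbb R^N$, let $(\mathcal S\zeta)_x=\langle\zeta,e_x\rangle$ for $1\le x\le N$, and $(\mathcal S\zeta)_x=0$ for $x\le0$. Then $\nabla^r\mathcal S\zeta=\zeta$. Define a sequence $U_L$ on $\{1-r,\dots,N\}$ as follows.

- If $s_L=0$, put $\phi_L=0$ and $U_L=(-1)^r\mathcal Sz$.
- If $s_L\ne0$, put $\eta=(-1)^rs_L$, $\phi_L=\Pi_{K_N}(\eta z)$ and $U_L=s_L\{\lambda-\mathcal S(\phi_L-\eta z)\}$. The optimality conditions for the projection give $\mathcal S(\phi_L-\eta z)\ge0$.

In both cases $U_L=s_L\lambda$ on the rows straddling the left cut, and $(-1)^r\nabla^rU_L=z\pm\phi_L$. By Lemma A.3(b),
$$|\nabla^i(U_L-s_L\lambda)|\le2M(z)N^{r-1-i},\qquad0\le i<r.\tag{8}$$
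Define $U_R$ and $\phi_R$ in the same way from the right end.

Work on the event $E=\{M(z)\le\min(\Gamma,1)\sqrt N\}$. Embedding the partial sums in a Brownian motion shows that $\mathbb P(E)\ge p_0(\Gamma)>0$. On $E$, inequality (8) and $N\le m/64$ give $|U_L|,|U_R|\le\lambda$.

Choose a sequence $\chi$ with values in $[0,1]$ that equals $1$ at indices $\le0$, equals $0$ at indices $\ge N-r+1$, and satisfies $|\nabla^i\chi|\le CN^{-i}$ for $i\le r$. Then $u=\chi U_L+(1-\chi)U_R$ is admissible. The discrete Leibniz rule and (8) give, coordinatewise,
$$|z-(-1)^r\nabla^ru|\le\phi_L+\phi_R+CN^{-r}\big(|s_L-s_R|\lambda+N^{r-1/2}\big).$$
The last term has Euclidean norm at most $C$, because $N\ge w/2$ whenever $s_L\ne s_R$. Since $\phi_L$ is nonincreasing and $\phi_R$ is nondecreasing, Chebyshev's sum inequality gives
$$\langle\phi_L,\phi_R\rangle\le\|\phi_L\|_1\|\phi_R\|_1/N\le1.$$

By Gaussian concentration and $\rho_r(N)\le\rho_r(w)$, both $\|\phi_L\|$ and $\|\phi_R\|$ are at most $\sqrt{\rho_r(w)}+C$ outside an event of probability $p_0/2$. So $F_I\le\sqrt{\nu_I\rho_r(w)}+C$ with probability at least $p_0/2$. Lemma A.2 yields
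$$\mathbb EF_I^2\le\nu_I\rho_r(w)+C\sqrt{\log m}.$$
There are at most $Ck$ segments and $\sum_I\nu_I\le2k$, which completes the proof. $\square$

### B.4. Proof of the lower bound in Theorem 2.3

**Step I: the prior.** Let $t_i=\lfloor im\rfloor$ for $1\le i\le k$, and let $Q=\lceil(\log m)^{1/4}\rceil$. Call $i$ an *anchor* if $Q$ divides $i$, and *mobile* otherwise. At least $k(1-1/Q)$ indices are mobile.

For each mobile $i$ define a vector $g_i$. If $r=1$, put $g_i=0$. If $r=2$ and the nearest anchors on the two sides of $t_i$ are at $t'<t''$, put $g_i=(h_{t'}-h_{t''})/(t''-t')$. If $r=2$ and there is no anchor on the right, put $g_i=0$. In the remaining case put $g_i=\mathbf 1$.

Set $\tau_i=0$ for anchors. For mobile $i$, draw the integers $\tau_i$ independently from the probability mass function $\psi^2$, where
$$\psi(s)=w^{-1/2}\cos\Big(\frac{\pi s}{2w}\Big)\mathbf 1\{|s|<w\}.$$
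This is a discrete version of the prior used with the van Trees inequality [8]. Let
$$\theta_\tau=A\sum_{i=1}^kh_{t_i+\tau_i}+A\sum_{i\text{ mobile}}\tau_ig_i.$$
The second sum changes the size of each anchor knot by at most $2AQw/(Qm-1)<A$. So all $k$ knots are positive, and $\theta_\tau\in\Theta$.

Increasing $\tau_i$ by $x$, with $|x|\le w$, changes $\theta_\tau$ by $Af_{i,x}$, where
$$f_{i,x}=h_{t_i+\tau_i+x}-h_{t_i+\tau_i}+xg_i.$$
This vector is a difference of two monotone sequences bounded by $|x|^{r-1}$. It is supported in a fixed interval $I_i$ of length at most $CQw$, bounded by the neighboring anchors or the ends of the sample. Each coordinate lies in at most $CQ$ of the intervals $I_i$. Summation by parts gives
$$\|f_{i,x}\|\le C|x|^{r-1}\sqrt{Qw},\qquad|\langle Z,f_{i,x}\rangle|\le C|x|^{r-1}M(Z_{I_i}).\tag{9}$$

**Step II: a test vector.** Fix a mobile $i$ and write $t=t_i+\tau_i$. For $1\le x\le w$ consider the vectors
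$$(h_{t\pm x}-h_t)+(r-1)\,x\,(h_{t\mp1}-h_t).$$
With the upper signs, this is $(-1)^re_x$ placed rightward from coordinate $t+1$. With the lower signs, it is $e_x$ placed leftward from coordinate $t+r-1$.

Let $\phi_i^+$ and $\phi_i^-$ be the projections of $Z$ onto the cones generated by these two families, and put $\phi_i=\phi_i^++\phi_i^-$. Collecting terms gives
$$\phi_i=\sum_{0<|x|\le w}\beta_{i,x}(h_{t+x}-h_t)=\sum_{0<|x|\le w}\beta_{i,x}f_{i,x},\qquad\beta_{i,x}\ge0.$$
The second equality holds because $g_i=0$ when $r=1$, and $\sum_xx\beta_{i,x}=0$ when $r=2$. By translation and reflection, $\bar\beta_x=\mathbb E[\beta_{i,x}\mid\tau]$ does not depend on $i$ or $\tau$, and $\bar\beta_x=\bar\beta_{-x}$.

Checking each generator shows that $\sum_x\beta_{i,x}|x|^r=r(\|\phi_i^+\|_1+\|\phi_i^-\|_1)$. So Lemma A.3(b) gives
$$\mathbb E\Big[\Big(\sum_x\beta_{i,x}|x|^r\Big)^2\,\Big|\,\tau\Big]\le Cw.\tag{10}$$
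The supports of $\phi_i^+$ and $\phi_i^-$ share at most their initial coordinate. The same lemma therefore gives $\mathbb E\langle\phi_i^+,\phi_i^-\rangle\le16$. The vectors $\phi_i$ for different $i$ have disjoint supports, so $\Phi=\sum_i\phi_i$ satisfies
$$\mathbb E\big[2\langle Z,\Phi\rangle-\|\Phi\|^2\big]\ge k(1-1/Q)\big(2\rho_r(w)-32\big),\qquad\mathbb E\|\Phi\|^2\le Ck\log m.\tag{11}$$

**Step III: balancing the moves.** Define
$$\tilde\Phi=\sum_{i,x}\beta_{i,x}\frac{\psi(\tau_i+x)}{\psi(\tau_i)}f_{i,x},\qquad L_i=\sum_x\beta_{i,x}|x|^{r-1}\Big|\frac{\psi(\tau_i+x)}{\psi(\tau_i)}-1\Big|.$$
The function $\psi$ is $2w^{-3/2}$-Lipschitz, and $\mathbb E\psi(\tau_i)^{-2}\le2w$. Hence (10) gives $\mathbb EL_i^2\le C/w$. By (9) and the bound on the overlap of the intervals $I_i$,
$$\mathbb E\|\tilde\Phi-\Phi\|^2\le CkQ^2,\qquad\mathbb E|\langle Z,\tilde\Phi-\Phi\rangle|\le Ck\sqrt Q.$$
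Combining these bounds with (11) and the Cauchy–Schwarz inequality,
$$\begin{aligned}\mathbb E\big[2\langle Z,\tilde\Phi\rangle-\|\tilde\Phi\|^2\big]&\ge2k\rho_r(w)-Ck\Big(\frac{\log m}{Q}+Q\sqrt{\log m}+Q^2\Big)\\&\ge2k\rho_r(w)-Ck(\log m)^{3/4}.\end{aligned}\tag{12}$$

**Step IV: using nonexpansiveness.** Let $T\in\mathcal N$ and $v(y)=y-T(y)$. Nonexpansiveness is equivalent to
$$\|v(y)-v(y')\|^2\le2\langle y-y',v(y)-v(y')\rangle.$$
Taking $y=\theta+z$ and $y'=\theta'+z'$ gives
$$\langle v(\theta+z),\theta'-\theta\rangle+\langle v(\theta'+z'),\theta-\theta'\rangle\le\tfrac12\|z-z'\|^2\le\|z\|^2+\|z'\|^2.\tag{13}$$

Let $Y=\theta_\tau+Z$, and let $\tau'$ be $\tau$ with $\tau_i$ increased by $x$. When $\bar\beta_x>0$, let $Z^{i,\tau,x}$ have density $\beta_{i,x}/\bar\beta_x$ with respect to the standard Gaussian law. Then
$$\mathbb E\langle v(Y),\tilde\Phi\rangle=\frac1A\sum_{i,\tau,x}a_{i,\tau,x}\,\mathbb E\big\langle v(\theta_\tau+Z^{i,\tau,x}),\,\theta_{\tau'}-\theta_\tau\big\rangle,$$
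where
$$a_{i,\tau,x}=\bar\beta_x\,\psi(\tau_i)\psi(\tau_i+x)\prod_{j\ne i,\ j\text{ mobile}}\psi(\tau_j)^2.$$
The weights satisfy $a_{i,\tau,x}=a_{i,\tau',-x}$. Pair these two terms and apply (13), with the two noise vectors independent. This gives
$$\mathbb E\langle v(Y),\tilde\Phi\rangle\le\frac1A\sum_{i,\tau,x}a_{i,\tau,x}\,\mathbb E\|Z^{i,\tau,x}\|^2=:\frac{B_0}{A},$$
where $B_0$ is finite and does not depend on $A$ or $T$.

Finally, $T(Y)-\theta_\tau=Z-v(Y)$, so
$$\mathbb E\|T(Y)-\theta_\tau\|^2\ge\mathbb E\big[2\langle Z-v(Y),\tilde\Phi\rangle-\|\tilde\Phi\|^2\big].$$
By (12), the right side is at least $2k\rho_r(w)-Ck(\log m)^{3/4}-2B_0/A$. The left side is at most $n\sup_{\theta^*\in\Theta}R(T(Y),\theta^*)$. Letting $A\to\infty$ completes the proof. $\square$

## Appendix C. Proofs of Key Technical Results

### C.1. Proof of Lemma B.1

Put $\mu=D\theta$. The *$d$-smoothing* of a subset of $\mathbb R$ is the convolution of its indicator with $d^{-1}\varrho(\cdot/d)$, where $\varrho$ is a fixed smooth density supported in $(-1,1)$. It takes values in $[0,1]$, and its $i$th derivative is $O(d^{-i})$.

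**Step I: clusters.** For $d\in\mathcal D$, split $S$ at all gaps larger than $16d$, and call the parts *$d$-clusters*. Since $16w<cm$, the knots of a cluster $J$ have a common sign $s_J$. The *zone* $N(J,d)=\{x:\operatorname{dist}(x,J)\le8d\}$ is an interval of length $\operatorname{diam}J+16d$. For fixed $d$, the zones are disjoint.

Call $(J,d)$ *tight* if $\operatorname{diam}J\le d/2$, and *loose* otherwise. The diameter of a cluster is the sum of its gaps, and a gap of length $b$ lies inside a $d$-cluster only if $d\ge b/16$. Therefore
$$\sum_{(J,d)\text{ loose}}\frac{|N(J,d)|}{d}\le33\sum_{\text{gaps }b}\ \sum_{d\in\mathcal D,\ d\ge b/16}\frac bd\le Ck.\tag{14}$$
Any two clusters are nested or disjoint, so at most $2k$ distinct sets $J$ occur over all scales.

Let $\omega$ be the $w$-smoothing of the $9w$-neighborhood of the positive knots, minus the corresponding function for the negative knots. By the definition of $\Theta$, these two functions have disjoint supports and vanish at all integers outside $\{1,\dots,n-r\}$. Also $\omega=s_J$ on every zone $N(J,d)$. This proves property 2.

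**Step II: the subgradient.** Suppose $\epsilon_t\in[-1,1]$ equals the sign of $\mu^d(t+1)-\mu^d(t)$ whenever this increment is nonzero. Then
$$x\mapsto\sum_t\epsilon_t\Big\{\kappa\Big(\frac{t+1-x}{d}\Big)-\kappa\Big(\frac{t-x}{d}\Big)\Big\}\tag{15}$$
is a subgradient at $\mu$ of the total variation of $\mu^d$. Nonzero increments occur only within distance $3d$ of $S$. We take $\epsilon_t=0$ outside the zones, and write $W_{J,d}$ for the contribution to (15) from $t\in N(J,d)$.

If $(J,d)$ is loose, let $\epsilon_t$ be the sign of the increment, with $\operatorname{sgn}0=0$. Then $W_{J,d}$ is supported in the zone. Moreover $|\nabla^rW_{J,d}|\le Cd^{-r}$, since each value is a sum of $O(d)$ differences of order $r+1$ of $\kappa(\cdot/d)$.

If $(J,d)$ is tight, let $t_J$ be an integer nearest to $\sum_{x\in J}x\mu_x/\sum_{x\in J}\mu_x$. We choose it independently of $d$. Within the zone, $s_J\mu^d$ is nondecreasing to the left of $J$ and nonincreasing to the right of $J$. By (4), it is a concave quadratic on the convex hull of $J$. So it is unimodal with a mode at $t_J$. We may therefore take
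$$\epsilon_t=s_J\ \text{ for }t_J-4d\le t<t_J,\qquad\epsilon_t=-s_J\ \text{ for }t_J\le t<t_J+4d,$$
and $\epsilon_t=0$ elsewhere in the zone. The sum telescopes, giving
$$W_{J,d}(x)=s_J\Psi\Big(\frac{x-t_J}{d}\Big),\qquad\Psi(y)=2\kappa(y)-\kappa(y-4)-\kappa(y+4).$$
The function $\Psi$ vanishes outside $[-6,6]$. By (4),
$$\Psi(y)-2(1-y^2)\quad\text{is}\quad\begin{cases}=0,&|y|\le1/2,\\ \ge0,&\text{for all }y,\\ \ge5,&|y|\ge2.\end{cases}\tag{16}$$
Set $W=\sum_{(J,d)}d^{\,r-1/2}W_{J,d}$. Property 1 holds.

**Step III: the gap.** Consider a set $J$ that is a tight cluster at some scale. Let $\mathcal D_J$ be the set of all such scales, and let $d_J=\max\mathcal D_J$. Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-6,6]$ and vanishes outside $[-7,7]$. Define
$$B_J(x)=\chi\Big(\frac{x-t_J}{d_J}\Big)\sum_{d\in\mathcal D_J}2d^{\,r-1/2}\Big(1-\frac{(x-t_J)^2}{d^2}\Big),$$
$$G_J=\sum_{d\in\mathcal D_J}d^{\,r-1/2}s_JW_{J,d}-B_J.$$
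Both functions are supported in $N(J,d_J)$.

Where $|x-t_J|\le6d_J$, the value $G_J(x)$ is a positive combination of the differences in (16). Elsewhere $G_J=-B_J\ge0$. Thus $G_J\ge0$ everywhere, $G_J=0$ on $S$, and
$$G_J(x)\ge5d^{\,r-1/2}\quad\text{if }d\in\mathcal D_J\text{ and }2d\le|x-t_J|\le6d.\tag{17}$$

We now use $r\ge3$, which gives $\sum_{d\le d_J}d^{\,r-5/2}\le(1-2^{-1/2})^{-1}d_J^{\,r-5/2}$. Consequently $B_J$ is $d_J^{\,r-1/2}$ times a function of $(x-t_J)/d_J$ whose first $r$ derivatives are bounded by $C$. In particular,
$$-B_J\le336\,d_J^{\,r-1/2},\qquad|\nabla^rB_J|\le Cd_J^{-1/2}.\tag{18}$$

Three further kinds of terms cover the remaining locations:

- For loose $(J,d)$, let $\Omega_{J,d}$ be the $d$-smoothing of $\{x:d\le\operatorname{dist}(x,J)\le5d\}$.
- Let $\Omega_\infty$ be the $w$-smoothing of $\{x:\operatorname{dist}(x,S)\ge w\}$.
- Let $\Omega_0$ be the indicator of the integers at distance exactly $1$ from $S$.

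Each of these vanishes on $S$. Put
$$G=\sum_JG_J+\sum_{(J,d)\text{ loose}}d^{\,r-1/2}\Omega_{J,d}+w^{r-1/2}\Omega_\infty+\Omega_0.$$

To see that $G\ge\ell$, take an integer $x\notin S$ and let $y=\operatorname{dist}(x,S)$. If $y=1$, then $\Omega_0(x)=1$. If $y\ge2w$, then $\Omega_\infty(x)=1$. Otherwise choose $d\in\mathcal D$ with $2d\le y<4d$, and let $J$ be the $d$-cluster containing a knot nearest to $x$. If $(J,d)$ is loose, then $\Omega_{J,d}(x)=1$. If it is tight, then $2d\le|x-t_J|\le9d/2$ and (17) applies. In all cases $G(x)\ge\ell_x$.

At each scale, a point lies in at most one zone. Using $\Psi\le2$, (18) and $w\le m/64$, we get
$$G\le338\sum_{d\in\mathcal D}d^{\,r-1/2}+w^{r-1/2}+1\le420\,w^{r-1/2}\le m^{r-1/2}.$$
This proves property 3.

**Step IV: the cost.** Since $\omega=s_J$ on the zones, the tight terms of $W$ cancel in $H$. What remains is
$$H=\omega\big(m^{r-1/2}-w^{r-1/2}\Omega_\infty\big)-\omega\Omega_0+\sum_Js_JB_J+\sum_{(J,d)\text{ loose}}d^{\,r-1/2}\big(W_{J,d}-s_J\Omega_{J,d}\big).$$
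The $r$th differences of the first term are at most $Cw^{-1/2}$ in absolute value, so their squared norm is at most $Cn/w\le Ck$. The second term is bounded by $1$ and has at most $2k$ nonzero entries, so it also contributes at most $Ck$.

By (18) and Step II, the $r$th differences of the last two sums are bounded pointwise by $C\sum_{d\in\mathcal D}d^{-1/2}\mathbf 1_{E_d}$. Here $E_d$ is the set of integers within distance $r$ of a loose zone at scale $d$, or of a zone $N(J,d_J)$ with $d_J=d$. By (14) and the bound on the number of sets $J$, we have $\sum_d|E_d|/d\le Ck$.

At any point, the sum $\sum_dd^{-1/2}\mathbf 1_{E_d}$ is at most four times its largest term. Hence
$$\Big\|\sum_dd^{-1/2}\mathbf 1_{E_d}\Big\|^2\le16\sum_d\frac{|E_d|}{d}\le Ck.$$
This proves property 4. $\square$

### C.2. Proof of Lemma B.2

We take $U=0$ on all rows that straddle a cut, so that the problem separates over segments. Let $F_I$ be the smallest resulting error norm on the segment $I=\{p+1,\dots,p+N\}$. It is a 1-Lipschitz function of $Z_I$. There are at most $Ck$ segments, so it suffices to show that $\mathbb EF_I^2\le C$. This is clear if $N\le r$.

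For $N>r$, let $\Pi$ be the projection onto polynomials of degree less than $r$ on $I$, and put $z=Z_I-\Pi Z_I$. Since $z$ is orthogonal to these polynomials, $z=D^\top U$ for a sequence $U$ supported on $\{p+1,\dots,p+N-r\}$. On this set, $U_t=\langle z,h_t\rangle$.

On $I$, the vector $h_t$ equals $e_{p+N-r+1-t}$ placed leftward from the right end. Up to a sign and a polynomial, it also equals $e_{t-p}$ placed rightward from the left end. Let $y$ be the smaller of these two indices, so that $y\le\min\{\operatorname{dist}(t,S),w\}$. Summation by parts gives
$$|U_t|\le y^{r-1/2}\|\Pi Z_I\|+y^{r-1}\max_{j\le y}|\Sigma_j|,$$
where $\Sigma_j$ is the sum of the $j$ entries of $Z_I$ nearest to the corresponding end.

Put $\eta^2=4\log(16\log_2(2w))$. Apply the exponential maximal inequality on each dyadic range of $j$. For each end of $I$, this gives
$$\mathbb P\{|\Sigma_j|>\eta\sqrt j\text{ for some }j\le N\}\le2\log_2(2w)\,e^{-\eta^2/4}=\tfrac18.$$
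Also $\mathbb P\{\|\Pi Z_I\|^2>4r\}\le1/4$. So with probability at least $1/2$, we have $\|\Pi Z_I\|\le2\sqrt r$ and
$$|U_t|\le(2\sqrt r+\eta)\,y^{r-1/2}\le\gamma\ell_t\quad\text{for all }t,$$
provided $\Gamma_r$ is large enough. On this event $U$ is admissible and $F_I\le2\sqrt r$. Lemma A.2 completes the proof. $\square$

## References

1. Amelunxen, D., Lotz, M., McCoy, M. B. and Tropp, J. A. (2014). Living on the edge: phase transitions in convex programs with random data. *Inf. Inference* 3.
2. Bellec, P. C. (2018). Sharp oracle inequalities for least squares estimators in shape restricted regression. *Ann. Statist.* 46.
3. Celentano, M. and Montanari, A. (2022). Fundamental barriers to high-dimensional regression with convex penalties. *Ann. Statist.* 50.
4. Coifman, R. R. and Donoho, D. L. (1995). Translation-invariant de-noising. In *Wavelets and Statistics*. Springer.
5. Dalalyan, A. S., Hebiri, M. and Lederer, J. (2017). On the prediction performance of the Lasso. *Bernoulli* 23.
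6. Foygel, R. and Mackey, L. (2014). Corrupted sensing: novel guarantees for separating structured signals. *IEEE Trans. Inform. Theory* 60.
7. Gao, C., Han, F. and Zhang, C.-H. (2020). On estimation of isotonic piecewise constant signals. *Ann. Statist.* 48.
8. Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1.
9. Guntuboyina, A., Lieu, D., Chatterjee, S. and Sen, B. (2020). Adaptive risk bounds in univariate total variation denoising and trend filtering. *Ann. Statist.* 48. arXiv:1702.05113.
10. Kim, S.-J., Koh, K., Boyd, S. and Gorinevsky, D. (2009). $\ell_1$ trend filtering. *SIAM Rev.* 51.
11. Lin, K., Sharpnack, J., Rinaldo, A. and Tibshirani, R. J. (2017). A sharp error analysis for the fused lasso, with application to approximate changepoint screening. *Adv. Neural Inf. Process. Syst.* 30.
12. Mammen, E. and van de Geer, S. (1997). Locally adaptive regression splines. *Ann. Statist.* 25.
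13. Ortelli, F. and van de Geer, S. (2021). Prediction bounds for higher order total variation regularized least squares. *Ann. Statist.* 49.
14. Oymak, S. and Hassibi, B. (2016). Sharp MSE bounds for proximal denoising. *Found. Comput. Math.* 16.
15. Shen, Y., Han, Q. and Han, F. (2022). On a phase transition in general order spline regression. *IEEE Trans. Inform. Theory* 68.
16. Steidl, G., Didas, S. and Neumann, J. (2006). Splines in higher order TV regularization. *Int. J. Comput. Vis.* 70.
17. Tan, B., Yang, A. and Rush, C. (2026). Spectral dependence of convex regularization: fundamental limits under right-rotationally invariant designs. arXiv:2608.07432.
18. Tibshirani, R. J. (2014). Adaptive piecewise polynomial estimation via trend filtering. *Ann. Statist.* 42.
19. Traonmilin, Y., Gribonval, R. and Vaiter, S. (2021). A theory of optimal convex regularization for low-dimensional recovery. arXiv:2112.03540.
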